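# The Limits of Curvature Bounds for the Cost of Coherence in Conditional Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherence gap of a two-parameter family of probability measures is the least Dirichlet energy of a random map with these marginals, minus the Wasserstein Dirichlet energy of the family. Wang, Zhang and Zhou bound it from both sides by the curvature of the optimal-transport velocities. We determine how far their bounds can be improved for smooth positive densities on the flat $n$-torus and square parameter domains.

Consider densities that are uniformly positive and uniformly $\gamma$-Hölder in the parameters, with values in a bounded set of $C^{n+8}$. If $\gamma>1/2$, the curvature lower bound determines the gap up to a constant factor. If $\gamma=1/2$ and $n\ge2$, this fails in every ball. Each family then has arbitrarily small perturbations whose lower bound is nearly zero and whose gap is as close as desired to any prescribed nonnegative number. The reason is that, at exponent $1/2$, optimal transport approximates every volume-preserving connection.

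We also find the exact best constant in the curvature upper bound, given the size of the square and the Lipschitz constant of one velocity. Its exponential growth is unavoidable.

## 1. Introduction

A two-parameter family of probability measures usually cannot be realized by particles that move optimally in both parameter directions. The obstruction is a curvature, and the price is additional Dirichlet energy. We ask when the curvature determines that price.

With one parameter there is no price, by the superposition principle [3]. Brenier [5] and Lavenant [7] developed the Wasserstein Dirichlet energy for several parameters. Lavenant [7, 8] showed that it can be smaller than the energy of every random map with the given marginals. Wang, Zhang and Zhou [18] call the difference the coherence gap $\Delta_{\rm coh}$ and estimate it for smooth positive families.

Let $v_s,v_t$ be the optimal-transport (OT) velocities of a family $\mu_y$, $y=(s,t)$. Write $\Omega=[v_s,v_t]$ and $\kappa(y)=\|\Omega\|_{L^2(\mu_y)}$. On a small square $U_r=(-r,r)^2$, the estimates of [18] read
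$$
\mathcal C\ \le\ \Delta_{\rm coh}\ \le\ \tfrac23\,e^{2Lr}r^4\sup_{U_r}\kappa^2 .\tag{1.1}
$$
Here $\mathcal C$ is obtained by testing $\Omega$ against one-forms in Stokes' formula, and $L$ bounds the derivative of $v_t$. For a fixed family with $\kappa(0)>0$, both sides have order $r^4$ as $r\to0$. This leaves open whether either side is accurate on a fixed square, or uniformly over a class of families.

For the lower bound on flat tori, the answer changes at Hölder exponent $1/2$ in the parameters. Above this exponent, $\Delta_{\rm coh}\le C\,\mathcal C$ on every bounded class of uniformly positive densities with enough spatial derivatives (Theorem 2.1). The curvature need not be small or nondegenerate.

At exponent $1/2$, in dimension at least two, an arbitrarily small perturbation makes $\mathcal C$ nearly zero and moves the gap close to any chosen value (Theorem 2.2). The failure affects every lower bound that uses only the marginals and the averaged Stokes identities. It comes from a universality property of the OT connection (Theorem 2.3).

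For the upper bound, we replace the coefficient in (1.1) by
$$
\Gamma(L,r)=2r\int_0^r\Big(\frac{e^{Lt}-1}{L}\Big)^2dt=\frac r{L^3}\big(e^{2Lr}-4e^{Lr}+3+2Lr\big)
$$
and prove that it is optimal for all $L,r>0$ (Theorem 2.4). The exponential enters [18] through Gronwall's inequality for one particular coupling. Our examples show that no other coupling avoids it.

Several of our tools have precedents. The OT velocities form Otto's connection [14]. Abdelgalil and Georgiou [1, 2] study its holonomy and realize every measure-preserving diffeomorphism isotopic to the identity by a loop of densities. Theorem 2.3 instead approximates a connection over a whole two-dimensional domain, inside an arbitrarily small Hölder ball. It is an approximate analogue of the universal connection theorem of Narasimhan and Ramanan [11]. Its proof uses Nash's twists [12] and the generation of brackets by fast oscillations [15]. The exponent $1/2$ is the one at which the area swept by a path ceases to be continuous [10].

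The branched connection of Section 3.1 adapts Nelson's example of noncommuting flows [13]. Bianchini and Talamini [4] use a double cover with constant Jacobian to construct divergence-free Sobolev fields of this kind. The square root is also Lavenant's obstruction to lifting [7, 8]. The additional point here is that this singular obstruction can be reproduced by smooth densities near any given family.

The proof of Theorem 2.1 uses a gauge modelled on Tao's caloric gauge [16] and the tensorial form of the curvature from Lott's calculus [9]. It also uses a Coulomb gauge in the spirit of Uhlenbeck [17], where we avoid a loss of derivatives as Ebin and Marsden do [6].

Section 2 states the results, Section 3 describes two explicit examples, and Section 4 contains the proofs. We write $\partial_i$, $i\in\{s,t\}$, for parameter derivatives and $\nabla_y=(\partial_s,\partial_t)$. The symbols $D$, $\nabla$ and $\operatorname{div}$ act in the torus variable. The one exception is $\|\nabla v_i\|$, which denotes the operator norm of the derivative of $v_i$ in all variables, as in [18].

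## 2. Main Results

We first recall the gap and its curvature bound. We then state the threshold theorems and the sharp upper bound.

### 2.1. Families, the gap and the curvature bound

**Assumption 2.1 (Torus families).** The fibre is $M=\mathbb R^n/\mathbb Z^n$ with Lebesgue measure. The parameter domain is $U=(-1,1)^2$, unless a square $U_r$ is specified. A *family* is a positive function $\rho\in C^\infty(\overline U\times M)$ such that each $\mu_y=\rho_y\,dx$ is a probability measure.

After extension in $y$, a family satisfies the coarea assumption of [18] on $\mathbb R^2\times M$, as in [18, Proposition 3.1]. Put $d\bar\mu=\rho\,dx\,dy$. The OT velocities and their curvature are
$$
v_i=e_i+w_i,\qquad w_i=\nabla u_i,\qquad -\operatorname{div}(\rho\nabla u_i)=\partial_i\rho,\qquad \Omega=\partial_sw_t-\partial_tw_s+[w_s,w_t].
$$

A law on maps $\sigma\in H^1(U;M)$ is admissible if it has finite expected energy and $\sigma(y)$ has law $\mu_y$ for almost every $y$. By [18, Proposition 2.4],
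$$
\Delta_{\rm coh}(\rho)=\inf\ \frac12\,\mathbb E\int_U\sum_i|\partial_i\sigma-w_i(y,\sigma)|^2dy ,\tag{2.1}
$$
where the infimum is over admissible laws.

Let $\alpha$ be a $C^1$ one-form along the fibres, compactly supported in $U\times M$. With $\mathcal L$ the Lie derivative on $M$, set
$$
I_\alpha=\Big|\int\alpha(\Omega)\,d\bar\mu\Big|,\qquad B_\alpha^2=\sum_i\int|\partial_i\alpha+\mathcal L_{w_i}\alpha|^2d\bar\mu,\qquad A_\alpha=\tfrac12\|d_x\alpha\|_{L^\infty(\text{comass})}.\tag{2.2}
$$
These are the quantities of [18]. Indeed, if $\tilde\alpha$ is the extension of $\alpha$ that annihilates $v_s$ and $v_t$, Cartan's formula gives $d\tilde\alpha(v_i,\cdot)=\partial_i\alpha+\mathcal L_{w_i}\alpha$ on vectors tangent to $M$. Define
$$
\mathcal C(\rho)=\tfrac12\inf\{z^2:\ z\ge0,\ \ I_\alpha\le B_\alpha z+A_\alpha z^2\ \text{ for all }\alpha\}.\tag{2.3}
$$
This is the lower bound of [18, Theorem 2.6], optimized over test forms. Thus $\mathcal C\le\Delta_{\rm coh}$.

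Consider fields $V_s,V_t$ such that $V_i-e_i$ is bounded and tangent to $M$. We call the pair *weakly flat* if
$$
\int d\vartheta(V_s,V_t)\,d\bar\mu=0\quad\text{for every compactly supported $C^1$ one-form $\vartheta$ on }U\times M.\tag{2.4}
$$
The choices $\vartheta=\varphi\,dt$ and $\vartheta=\varphi\,ds$ give the two continuity equations.

### 2.2. The Hölder threshold

For $0<\gamma\le1$ and an integer $m\ge0$, put
$$
[f]_{\gamma,m}=\sup_{y\ne y'}\frac{\|f_y-f_{y'}\|_{C^m(M)}}{|y-y'|^\gamma},\qquad \|f\|_{\gamma,m}=\sup_y\|f_y\|_{C^m(M)}+[f]_{\gamma,m}.
$$

**Theorem 2.1 (Curvature determines the gap above one half).** *Let $n\ge1$, $m\ge n+8$, $1/2<\gamma\le1$ and $R>1$. Let $\mathcal B$ be the set of families with $\rho\ge1/R$ and $\|\rho\|_{\gamma,m}\le R$. There is $C=C(n,m,\gamma,R)$ such that every $\rho\in\mathcal B$ satisfies*
$$
\mathcal C(\rho)\le\Delta_{\rm coh}(\rho)\le\big(1+C\|\rho-1\|_{\gamma,m}\big)\,\mathcal C(\rho),\qquad \Delta_{\rm coh}(\rho)\le C[\rho]_{\gamma,m}^4 .
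$$
*Moreover, $\Delta_{\rm coh}$ is uniformly continuous on $\mathcal B$ for the supremum norm.*

Both $\mathcal C$ and $\Delta_{\rm coh}$ are invariant under dilation of the parameters. The same constant therefore works on every subsquare, and $\Delta_{\rm coh}(U_r)\le CR^4r^{4\gamma}$ for $r\le1$.

**Theorem 2.2 (Failure at one half).** *Let $n\ge2$. For every family $\rho^0$, integer $m\ge0$, number $\Delta_*\ge0$ and $\varepsilon>0$, there is a family $\rho$ with*
$$
\|\rho-\rho^0\|_{1/2,m}<\varepsilon,\qquad \mathcal C(\rho)<\varepsilon,\qquad |\Delta_{\rm coh}(\rho)-\Delta_*|<\varepsilon .
$$
*It admits a weakly flat pair with $\frac12\sum_i\|V_i-v_i\|^2_{L^2(\bar\mu)}<\varepsilon$.*

Thus comparability, boundedness and continuity all fail for $\gamma\le1/2$, however many spatial derivatives are controlled.

The last assertion shows that a better use of Stokes' formula cannot help. The marginal constraint and the averaged Stokes identities are linear conditions on the joint distribution of $(y,\sigma,\nabla_y\sigma)$. The pair $(V_s,V_t)$ defines a distribution that satisfies all of them at cost less than $\varepsilon$.

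To state the mechanism, call a smooth family of diffeomorphisms $F_y$ of $M$, homotopic to the identity, a *gauge*. It defines the family $\mu_y=(F_y)_\#dx$. Define $a^F$ by
$$
w_i\circ F=\partial_iF+DF\,a_i^F .\tag{2.5}
$$
Both $w_i$ and $\partial_iF\circ F^{-1}$ solve the continuity equation, so $\operatorname{div}a_i^F=0$. A *connection* is any pair $a=(a_s,a_t)$ of divergence-free fields in $L^2(U\times M;\mathbb R^n)$.

**Theorem 2.3 (Universality of the OT connection).** *Let $n\ge1$. For every gauge $F^0$, connection $a$, integer $m\ge1$ and $\varepsilon>0$, there is a gauge $F$ with*
$$
\|F-F^0\|_{1/2,m}<\varepsilon,\qquad\|a^F-a\|_{L^2}<\varepsilon .
$$

For any gauge and any connection, set
$$
\mathsf D_F(a)=\inf\ \frac12\,\mathbb E\int_U\sum_i\big|DF_y(\tau)\big(\partial_i\tau-a_i(y,\tau)\big)\big|^2dy,\qquad \mathsf D=\mathsf D_{\rm id}.
$$
The infimum is over laws admissible for the uniform family. The substitution $\sigma=F_y(\tau)$ in (2.1) gives
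$$
\Delta_{\rm coh}(\rho)=\mathsf D_F(a^F).\tag{2.6}
$$

### 2.3. The best constant in the upper bound

**Theorem 2.4 (Sharp curvature upper bound).** *Let $L,r>0$.*

*(a) Under the coarea assumption of [18], and in particular for torus families, if $\|\nabla v_t\|\le L$ over $U_r$, then*
$$
\Delta_{\rm coh}(U_r)\le\Gamma(L,r)\sup_{U_r}\kappa^2 .
$$

*(b) For every $n\ge1$, no smaller constant is valid for all such families on the $n$-torus, even if $\|\nabla v_t\|\le L$ is required over $U_{2r}$.*

*(c) If $Lr\ge2$ and $\|\nabla v_s\|\le L$ is required as well, the best constant is still at least $e^{2Lr-4}/(L^5r)$.*

We have $\Gamma\sim\frac23r^4$ as $Lr\to0$ and $\Gamma\sim re^{2Lr}/L^3$ as $Lr\to\infty$. Hence neither the number $2/3$ nor the exponential rate in (1.1) can be lowered.

The bound (a) comes from the ordered coupling, which transports first in $s$ and then in $t$. That coupling is therefore optimal in the worst case, although radial transport does better in the experiments of [18].

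## 3. Examples

The first example is a connection whose cost is invisible to Stokes' formula. The second shows how the expansion of a nearly empty arc amplifies curvature.

### 3.1. A branched connection

Identify the disc $\mathbb D=\{|x|<1/4\}$ in the two-torus with a disc in $\mathbb C$. The map $p(x)=x^2/|x|$ is a double cover of $\mathbb D\setminus\{0\}$ with Jacobian $2$. Both $Dp$ and $(Dp)^{-1}$ are bounded. Put
$$
\eta(s,t)=\tfrac1{100}(\sin s+\mathrm i\sin t).
$$
Take the linear Hamiltonian that generates translation by $\eta(y)$, and multiply it by a cutoff in $C_c^\infty(\mathbb D)$ equal to one on $\{|x|\le1/8\}$. Let $T_y$ be its time-one map.

The fields $c_i=\partial_iT\circ T^{-1}$ are divergence-free, have zero curvature, and are $2\pi$-periodic in $s$ and $t$. They equal $\partial_i\eta$ on $\{|x|\le1/25\}$. Define
$$
a_i=(Dp)^{-1}\,c_i\circ p\ \text{ on }\mathbb D\setminus\{0\},\qquad a_i=0\ \text{ elsewhere},\qquad a^{(N)}(y,x)=N\,a(Ny,x)\quad(N\ge0).
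$$
For $n>2$, let these fields act in the first two coordinates.

**Proposition 3.1 (Weakly flat connections of large cost).** *Each $a^{(N)}$ is a bounded connection, and the pair $e_i+a_i^{(N)}$ is weakly flat for the uniform family. The path $N\mapsto a^{(N)}$ is continuous in $L^2$, starts at $0$, and satisfies $\mathsf D(a^{(N)})\to\infty$ as $N\to\infty$.*

### 3.2. Circle families with a nearly empty arc

On the circle, the norm of a measure-preserving rotation is governed by $\int dx/\rho_y$. A short, nearly empty arc can dominate this integral. Stretching the arc by a factor $e^{\psi(y)}$ then multiplies the norm by the same factor.

**Proposition 3.2 (Prescribed amplification).** *Let $n=1$, $\psi\in C^\infty(\mathbb R^2)$, $0\ne\chi\in H_0^1(U_r)$ and $\varepsilon>0$. There is a family on $U_{2r}$ with $\kappa>0$, with $\|\nabla v_i\|\le|\partial_i\psi|+\varepsilon$ for $i=s,t$, and with*
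$$
\frac{\Delta_{\rm coh}(U_r)}{\sup_{U_r}\kappa^2}\ \ge\ \frac{\big(\int_{U_r}\chi e^{-\psi}\big)^2}{2\int_{U_r}e^{-2\psi}|\nabla_y\chi|^2}-\varepsilon .\tag{3.1}
$$

## 4. Proofs

We first record the effect of a change of gauge. We then prove the results at exponent $1/2$, the results above it, and the sharp upper bound.

### 4.1. Changes of gauge

For a smooth connection $a$, put $\Omega^a=\partial_sa_t-\partial_ta_s+[a_s,a_t]$. Define $\mathsf C(a)$ by (2.2)–(2.3), with $(\rho,w,\Omega)$ replaced by $(1,a,\Omega^a)$. For a volume-preserving gauge $G$, put
$$
(G\cdot a)_i=(DG)^{-1}(a_i\circ G-\partial_iG).
$$

**Lemma 4.1 (Comparison of gauges).**

*(i) If $\|DF\|_\infty,\|(DF)^{-1}\|_\infty\le K$, then $\Delta_{\rm coh}(\rho)$ and $\mathsf D(a^F)$ agree up to a factor $K^2$. So do $\mathcal C(\rho)$ and $\mathsf C(a^F)$. The same bounds compare $\mathsf D$ and $\mathsf C$ at $a$ and at $G\cdot a$, if $G$ satisfies the hypothesis on $F$.*

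*(ii) The number $\mathsf D_F(a)$ is continuous under uniform convergence of $DF$ to an invertible limit and $L^2$ convergence of $a$. Also $\mathsf D_F(0)=0$ and $\mathsf D(a)\le\frac12\|a\|_{L^2}^2$.*

*Proof.* The comparison of gaps follows from (2.6). The map $(y,x)\mapsto(y,F_y(x))$ sends $e_i+a^F_i$ to $v_i$, and Lebesgue measure to $\bar\mu$. Pulling back a test form therefore preserves $I_\alpha$. It changes $B_\alpha$ by at most a factor $K$, and $A_\alpha$ by at most a factor $K^2$. The least $z$ in (2.3) thus changes by at most a factor $K$. The argument for $G$ is identical.

For (ii), the triangle inequality and the marginal constraint give
$$
\big|\sqrt{2\mathsf D_F(a)}-\sqrt{2\mathsf D_F(a')}\big|\le\|DF\|_\infty\|a-a'\|_{L^2}.
$$
Also $\mathsf D_F\le\|DF(D\tilde F)^{-1}\|_\infty^2\,\mathsf D_{\tilde F}$ for any two gauges. Constant maps $\tau$ give the last two assertions. ∎

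### 4.2. Prescribing the connection

Let $\mathbb P$ be the orthogonal projection of $L^2(M;\mathbb R^n)$ onto divergence-free fields. Its kernel consists of gradients. For every scalar function $u$,
$$
DF^{T}(\nabla u)\circ F=\nabla(u\circ F).\tag{4.1}
$$
Multiplying (2.5) by $DF^T$ and applying $\mathbb P$ therefore gives
$$
a^F=-\mathcal K_F^{-1}\Theta(F),\qquad \Theta_i(F)=\mathbb P(DF^T\partial_iF),\qquad \mathcal K_Fb=\mathbb P(DF^TDF\,b).\tag{4.2}
$$
The operator $\mathcal K_F$ is coercive on divergence-free fields and depends continuously on $DF\in L^\infty$. It thus suffices to prescribe $\Theta$.

**Lemma 4.2 (One twist).** *Let $F$ be a gauge, $f,g\in C^\infty(\overline U\times M)$ and $j\in\{s,t\}$. Put*
$$
\phi=f\cos(\lambda y_j)+g\sin(\lambda y_j),\qquad \Psi=\mathrm{id}+\lambda^{-1/2}\nabla\phi .
$$
*For large $\lambda$, the composition $\Psi\circ F$ is a gauge. As $\lambda\to\infty$,*
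$$
\Theta_i(\Psi\circ F)\longrightarrow\Theta_i(F)+\delta_{ij}\,\mathbb P\big(DF^T(D^2f\,\nabla g)\circ F\big)\quad\text{in }L^2.\tag{4.3}
$$

*Proof.* We have $D\Psi=I+O(\lambda^{-1/2})$. This gives the first claim and
$$
D(\Psi\circ F)^T\partial_i(\Psi\circ F)=DF^T(D\Psi^T\partial_i\Psi)\circ F+DF^T\partial_iF+O(\lambda^{-1/2}).
$$
Next,
$$
D\Psi^T\partial_i\Psi=\lambda^{-1/2}\nabla\partial_i\phi+\delta_{ij}\,D^2\phi\,\nabla\big(g\cos\lambda y_j-f\sin\lambda y_j\big)+O(\lambda^{-1}).
$$
The fields $D^2f\,\nabla f$, $D^2g\,\nabla g$ and $D^2f\,\nabla g+D^2g\,\nabla f$ are gradients. Modulo gradients, the right side is therefore
$$
\delta_{ij}\big(\cos^2\lambda y_j+\sin^2\lambda y_j\big)D^2f\,\nabla g+O(\lambda^{-1}).
$$
By (4.1), gradients contribute nothing to $\Theta$. ∎

*Proof of Theorem 2.3.*

*Step 1: the increments span a dense space.* For $f=e^{2\pi\mathrm ik\cdot x}$ and $g=e^{2\pi\mathrm i(l-k)\cdot x}$,
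$$
D^2f\,\nabla g=(2\pi\mathrm i)^3\,\big(k\cdot(l-k)\big)\,k\,e^{2\pi\mathrm il\cdot x}.
$$
Given $l$, take $k$ to be a large multiple of any coordinate vector. Then $k\cdot(l-k)\neq0$. Taking real and imaginary parts, we see that every trigonometric vector field is a finite sum of real fields $D^2f\,\nabla g$. Smooth coefficients depending on $y$ can be absorbed in $f$.

The map $V\mapsto\mathbb P((DF^0)^TV\circ F^0)$ is bounded from $L^2$ onto the divergence-free fields. Hence, for any $\delta>0$, there is a finite list of triples $(f,g,j)$ whose increments in (4.3), computed at $F^0$, sum to $-\mathcal K_{F^0}a-\Theta(F^0)$ up to an $L^2$ error $\delta$.

*Step 2: many weak twists.* Replace each triple by $N$ copies of $(f/\sqrt N,g/\sqrt N,j)$. Apply these twists successively, with frequencies $\lambda_1,\lambda_2,\dots$, to obtain gauges $F^1,F^2,\dots$. Below, $C$ depends on $F^0$, $m$ and the original list, but not on $N$.

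Suppose that $\sup_y\|F^{l-1}-F^0\|_{C^m}\le1$, and put $d_l=F^l-F^{l-1}$. Choose $\lambda_l\ge4\lambda_{l-1}$, with $\lambda_0=1$, so large that the error in (4.3) is at most $N^{-2}$ and
$$
\sup_y\|d_l\|_{C^m}\le CN^{-1/2}\lambda_l^{-1/2},\qquad \sup_y\|\nabla_yd_l\|_{C^m}\le CN^{-1/2}\lambda_l^{1/2}.
$$
The second bound can be achieved because the term of $\nabla_yd_l$ containing $\nabla_yF^{l-1}$ carries a factor $\lambda_l^{-1/2}$.

Since the frequencies grow geometrically,
$$
\sum_l\min\big(\lambda_l^{-1/2},\ |y-y'|\lambda_l^{1/2}\big)\le4|y-y'|^{1/2}.
$$
Thus $\|F^l-F^0\|_{1/2,m}\le CN^{-1/2}$ for every $l$. For large $N$ this maintains the induction hypothesis.

*Step 3: conclusion.* Computing an increment at $F^{l-1}$ instead of $F^0$ changes it by at most $CN^{-3/2}$. There are $O(N)$ twists, so the final gauge $F$ satisfies
$$
\|\Theta(F)+\mathcal K_{F^0}a\|_{L^2}\le\delta+CN^{-1/2}.
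$$
Choose $\delta$ small and then $N$ large, and apply (4.2). ∎

### 4.3. Branching and the failure at one half

*Proof of Proposition 3.1.*

*Step 1: weak flatness.* Let $\Sigma=\{x_1=x_2=0\}$. Away from $\Sigma$, the fields $V_i=e_i+a_i^{(N)}$ are smooth and commute. They are divergence-free there because $p$ has constant Jacobian. If $\vartheta$ vanishes near $\Sigma$, then
$$
d\vartheta(V_s,V_t)=V_s(\vartheta(V_t))-V_t(\vartheta(V_s))
$$
has integral zero.

A general $\vartheta$ can be cut off at distance $\delta$ from $\Sigma$. The cutoff has derivative $O(\delta^{-1})$ on a set of measure $O(\delta^2)$, and the $V_i$ are bounded. Letting $\delta\to0$ proves (2.4), and in particular $\operatorname{div}a_i^{(N)}=0$. Continuity in $N$ follows from bounded convergence.

*Step 2: positive cost.* Suppose that $\mathsf D(a)=0$. Minimizing laws have bounded Dirichlet energy, since $a$ is bounded. By the compactness argument of [18, Proposition 2.5], a subsequence converges narrowly on $L^2$ to a law admissible for the uniform family.

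For continuous $a'$, the functional $\tau\mapsto\int|\nabla_y\tau-a'(y,\tau)|^2$ is lower semicontinuous on $L^2$. The root mean square residual of the limiting law relative to $a'$ is therefore at most $\|a-a'\|_{L^2}$. Relative to $a$ it is at most $2\|a-a'\|_{L^2}$. Letting $a'\to a$ gives $\partial_i\tau=a_i(y,\tau)$ almost everywhere, almost surely.

Discard all but the first two coordinates of $\tau$. The maps $\tau$ are Lipschitz, so their marginals are uniform at every $y$. Almost surely $\{y:\tau(y)=0\}$ is a null set, and with positive probability $|\tau(0)|<10^{-3}$. Fix a map with all these properties.

On the component of $\{|\tau|<1/25\}$ containing $y=0$, the chain rule gives $\nabla_y(p\circ\tau-\eta)=0$. Hence, on this component,
$$
p\circ\tau=\eta+\zeta_0,\qquad|\zeta_0|<10^{-3}.
$$
This forces $|\tau|<1/50$ there, so the component is all of $U$.

On the circle $|y|=1/2$ we have $|\eta|>10^{-3}$, so $\eta+\zeta_0$ has winding number one. But the winding number of $p\circ\tau$ is twice that of $\tau$. This contradiction proves $\mathsf D(a)>0$.

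*Step 3: growth.* By dilation, $\mathsf D(a^{(N)})$ is the cost of $a$ on the square $NU$. Restrict any law to the translates of $U$ by $2\pi\mathbb Z^2$ that lie in $NU$. Each contributes at least $\mathsf D(a)$, and their number tends to infinity. ∎

*Proof of Theorem 2.2.* Choose a gauge $F^0$ for $\rho^0$. One is obtained by transporting Lebesgue measure to $\rho^0_0$ along the linear interpolation, and then along radial segments in $U$.

By Proposition 3.1 and Lemma 4.1, $N\mapsto\mathsf D_{F^0}(a^{(N)})$ is continuous, vanishes at $0$ and tends to infinity. Fix $N$ at which it equals $\Delta_*$.

Theorem 2.3 gives gauges $F$ with $\|F-F^0\|_{1/2,m+3}\to0$ and $a^F\to a^{(N)}$ in $L^2$. The map $F_y\mapsto\rho_y=(1/\det DF_y)\circ F_y^{-1}$ has a locally Lipschitz derivative from $C^{m+3}$ to $C^m$. Hence $\|\rho-\rho^0\|_{1/2,m}\to0$. By (2.6) and Lemma 4.1(ii), $\Delta_{\rm coh}(\rho)\to\Delta_*$.

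Let $V_i$ be the image of $e_i+a_i^{(N)}$ under $(y,x)\mapsto(y,F_y(x))$. By change of variables, this pair is weakly flat for $\rho$. The residuals
$$
r_i=V_i-v_i=\big(DF\,(a_i^{(N)}-a_i^F)\big)\circ F^{-1}
$$
satisfy $z^2:=\sum_i\|r_i\|^2_{L^2(\bar\mu)}\to0$.

Take $\vartheta=\tilde\alpha$ in (2.4). Since $d\tilde\alpha(v_s,v_t)=-\alpha(\Omega)$,
$$
\int\alpha(\Omega)\,d\bar\mu=\int\big[d\tilde\alpha(v_s,r_t)-d\tilde\alpha(v_t,r_s)+d_x\alpha(r_s,r_t)\big]d\bar\mu .
$$
Cauchy–Schwarz gives $I_\alpha\le B_\alpha z+A_\alpha z^2$ for every $\alpha$. Thus $\mathcal C(\rho)\le z^2/2\to0$. ∎

### 4.4. Gauges above one half

The proof of Theorem 2.1 uses two gauges. The first bounds the connection by a Hölder norm. The second turns a small connection into a nearly optimal test form.

Fix a probability density $\varphi\in C_c^\infty(U)$ and define
$$
(S_hf)(y)=\int f\big((1-h)y+h\xi\big)\varphi(\xi)\,d\xi,\qquad 0\le h\le1,\quad y\in\overline U .
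$$

**Lemma 4.3 (A smoothing gauge).** *Under the hypotheses of Theorem 2.1, each $\rho\in\mathcal B$ has a gauge $F$ such that*
$$
\|DF-I\|_\infty+\|(DF)^{-1}-I\|_\infty\le C\|\rho-1\|_{\gamma,m},\qquad \sup_y\|a^F\|_{C^{m-2}}\le C[\rho]_{\gamma,m}^2 .
$$
*The map $\rho\mapsto(DF,a^F)$ is uniformly continuous for the supremum norms. The connections $a^F$ form a precompact subset of $C(\overline U;C^{m-3})$.*

*Proof.* *Step 1: transport across scales.* The densities $\rho^h=S_h\rho$ are smooth in $(h,y)\in[0,1]\times\overline U$. They are bounded below by $1/R$ and bounded in $C^m$ by $R$. At $h=0$ they equal $\rho$, and at $h=1$ they do not depend on $y$.

The kernel of $S_h$ is $h^{-2}\varphi(y+(y'-y)/h)$. Its first derivatives in $h$ and $y$ have zero integral, have $L^1$ norm $O(1/h)$, and are supported in $|y'-y|\le3h$. Hence
$$
\|\partial_\nu\rho^h\|_{C^m}\le C[\rho]_{\gamma,m}h^{\gamma-1},\qquad\nu\in\{h,s,t\}.
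$$
By Schauder estimates, the OT velocities $w_\nu$ of this three-parameter family obey the same bound in $C^{m-1,1/2}$.

Let $F^1$ transport Lebesgue measure to $\rho^1$ by the OT velocity of the linear interpolation. Solve $\partial_hF^h=w_h\circ F^h$ down to $h=0$, and let $F$ be the endpoint. Since $h^{\gamma-1}$ is integrable, Gronwall's inequality bounds $F^h-\mathrm{id}$ and $(F^h)^{-1}-\mathrm{id}$ in $C^{m-1}$ by $C\|\rho-1\|_{\gamma,m}$.

*Step 2: the connection.* Let $a^h$ be the connection of the gauge $F^h$. It vanishes at $h=1$, and its component in the $h$ direction is zero. Taking brackets gives
$$
\partial_ha_i^h=(DF^h)^{-1}\,\Omega_{hi}\circ F^h,\qquad \Omega_{hi}=\partial_hw_i-\partial_iw_h+[w_h,w_i].
$$
The left side is divergence-free, so $\operatorname{div}(\rho^h\Omega_{hi})=0$. The first two terms of $\Omega_{hi}$ are gradients. Thus $\Omega_{hi}=[w_h,w_i]-\nabla q$, where
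$$
\operatorname{div}(\rho^h\nabla q)=\operatorname{div}\big(\rho^h[w_h,w_i]\big).
$$
No second parameter derivative of $\rho^h$ appears. Schauder estimates give
$$
\|\partial_ha_i^h\|_{C^{m-2}}\le C[\rho]^2_{\gamma,m}\,h^{2\gamma-2}.
$$
This is integrable because $\gamma>1/2$, and the bound on $a^F$ follows.

*Step 3: continuity.* The closure of $\mathcal B$ in $C(\overline U;C^{m-1})$ is compact by Arzelà–Ascoli, and on it this topology agrees with that of uniform convergence. For fixed $h>0$, the pair $(DF^h,a^h)$ is defined and continuous on this closure, since it involves only the smoothings $S_{h'}\rho$ with $h'\ge h$.

By Steps 1 and 2, these pairs converge uniformly as $h\to0$, with error $O(h^{2\gamma-1})$. The limit is therefore uniformly continuous and has compact image. Interpolation with the $C^{m-2}$ bound gives the last claim. ∎

**Lemma 4.4 (Small connections).** *There are $\varepsilon_0,C>0$, depending only on $n$, such that every smooth connection with $\varepsilon:=\sup_y\|a\|_{C^{n+4}}\le\varepsilon_0$ satisfies*
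$$
\mathsf D(a)\le(1+C\varepsilon)\,\mathsf C(a).
$$

*Proof.* Put $k=n+3$, $H^k=H^k(M;\mathbb R^n)$ and $X=W^{1,4}(U;H^k)\subset C(\overline U;H^k)$. Then $H^{k-1}\subset C^1$, and $W^{1,4}(U;H^{k-1})$ is an algebra. Write $\nabla_y^\perp=(-\partial_t,\partial_s)$.

*Step 1: two estimates.* Every $f=(f_s,f_t)\in L^4(U;H^k)^2$ has a decomposition
$$
f=\nabla_y\mathcal Nf+\nabla_y^\perp\mathcal Mf ,
$$
where $\mathcal N$ and $\mathcal M$ are bounded into $X$ and $\mathcal Mf$ has zero trace on $\partial U$. To obtain it, reflect $f$ across the sides of the square, with odd normal and even tangential components, and use the periodic Riesz transforms. Their $L^4$ bounds extend to Hilbert-valued functions by the Marcinkiewicz–Zygmund theorem. Both operators act only in $y$, so they commute with $\mathbb P$.

We also have
$$
\|\mathbb P(D\xi^Tu)\|_{H^k}\le C\|\xi\|_{H^k}\|u\|_{H^k}.\tag{4.4}
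$$
Indeed, a divergence-free field is controlled by its mean and its curl. The curl of $D\xi^Tu$ is $\sum_jdu^j\wedge d\xi^j$, which lies in $H^{k-1}$.

*Step 2: a Coulomb gauge.* For $\xi\in X$, put $G=\mathrm{id}+\xi$ and
$$
\mathcal R_i(\xi)=(I+D\xi^T)\,a_i\circ G-D\xi^T\partial_i\xi .
$$
Write $\det DG=1+\operatorname{div}\xi+q(D\xi)$. The polynomial $q$ has only terms of degree at least two, and $q(D\xi)$ has zero mean. With $\Delta_x$ the Laplacian of $M$, consider
$$
\mathcal T\xi=\mathcal N\,\mathbb P\mathcal R(\xi)-\nabla\Delta_x^{-1}q(D\xi).
$$

On the unit ball of $H^k$, the map $\xi\mapsto a_i\circ G\in H^k$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz. Together with (4.4), this gives $\|\mathcal T0\|_X\le C\varepsilon$. It also shows that $\mathcal T$ is $C(\varepsilon+\delta)$-Lipschitz on the ball of small radius $\delta$ in $X$. So $\mathcal T$ has a fixed point with $\|\xi\|_X\le C\varepsilon$.

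The divergence of the fixed-point equation gives $\det DG=1$, and its projection gives $\mathbb P\xi=\mathcal N\mathbb P\mathcal R$. Each $G_y$ is thus a volume-preserving $C^1$ diffeomorphism.

Put $b=G\cdot a$ and $\beta=\mathcal M\mathbb P\mathcal R$. Then $b$ is divergence-free, and
$$
\mathbb P(DG^TDG\,b)=\mathbb P(\mathcal R-\nabla_y\xi)=\nabla_y^\perp\beta,\qquad \|b\|_{L^4(U;C^1)}+\|\beta\|_X\le C\varepsilon .
$$
Let $z=\|b\|_{L^2}$. Since $DG=I+O(\varepsilon)$ and $\mathbb Pb=b$,
$$
\|\nabla^\perp_y\beta-b\|_{L^2}\le C\varepsilon z,\qquad\|\beta\|_{L^4(U;L^2)}\le C\|\nabla_y\beta\|_{L^2}\le Cz .\tag{4.5}
$$
The maps $y\mapsto G_y(x)$, with $x$ uniform, have residual $-DG\,b$. Hence
$$
2\mathsf D(a)\le(1+C\varepsilon)z^2.\tag{4.6}
$$

*Step 3: testing with $\beta$.* Regard $\beta$ as a one-form along the fibres, and put $z_0=\sqrt{2\mathsf C(a)}$. We claim that
$$
\Big|\int\nabla_y^\perp\beta\cdot b-\int\beta\cdot[b_s,b_t]\Big|\le(1+C\varepsilon)\Big(\sum_i\|\partial_i\beta+\mathcal L_{b_i}\beta\|_{L^2}^2\Big)^{1/2}z_0+C\|D\beta\|_\infty z_0^2 .\tag{4.7}
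$$
Approximate $\xi$ in $X$ by smooth $\xi_j$, and $\beta$ by smooth $\beta_j$ with compact support in $U\times M$. Put $G_j=\mathrm{id}+\xi_j$, and define $b^j$ by the formula for $G_j\cdot a$.

Use the image of $\beta_j$ under $G_j$ as a test form for $\mathsf C(a)$, and change variables. The curvature integral becomes $\int\beta_j\cdot\Omega^{b^j}\det DG_j$, which we integrate by parts in $y$. We have $\det DG_j\to1$ in $W^{1,4}(U;H^{k-1})$ and $b^j\to b$ in $L^4(U;C^1)$. Every term therefore passes to the limit, proving (4.7).

By (4.5), $\int\nabla_y^\perp\beta\cdot b\ge(1-C\varepsilon)z^2$. Hölder's inequality gives
$$
\Big|\int\beta\cdot[b_s,b_t]\Big|\le C\|\beta\|_{L^4(L^2)}\|Db\|_{L^4(L^\infty)}\,z\le C\varepsilon z^2,
$$
$$
\|\mathcal L_{b_i}\beta\|_{L^2}\le\|D\beta\|_\infty z+\|\beta\|_{L^4(L^2)}\|Db\|_{L^4(L^\infty)}\le C\varepsilon z .
$$
Thus $(1-C\varepsilon)z^2\le(1+C\varepsilon)zz_0+C\varepsilon z_0^2$. Either $z\le z_0$, or the last term can be absorbed on the left. In both cases $z\le(1+C\varepsilon)z_0$, and (4.6) finishes the proof. ∎

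*Proof of Theorem 2.1.* Lemmas 4.1 and 4.3 give the quartic bound and the uniform continuity. With Lemma 4.4 they give the comparison when $\|\rho-1\|_{\gamma,m}$ is small. It remains to show that $\Delta_{\rm coh}\le C\,\mathcal C$ on all of $\mathcal B$.

*Step 1: a flat limit.* Suppose that $\Delta_{\rm coh}(\rho^j)>j\,\mathcal C(\rho^j)$ for a sequence in $\mathcal B$. The gaps are bounded, so $\mathcal C(\rho^j)\to0$. Let $a^j$ be the connections of Lemma 4.3. Then $\mathsf C(a^j)\to0$, and along a subsequence $a^j\to a$ in $C(\overline U;C^{n+5})$.

For a fixed smooth test form, $A_\alpha$ and $B_\alpha$ stay bounded along the sequence. Hence $I_\alpha\to0$, and
$$
\partial_sa_t-\partial_ta_s+[a_s,a_t]=0\quad\text{in distributions}.
$$

*Step 2: removing the limit.* Let $S$ denote $S_h$ followed by mollification in $x$ at scale $h$. As $h\to0$, the smooth connections $Sa$ converge to $a$ in $C(\overline U;C^{n+5})$. By Step 1,
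$$
\Omega^{Sa}=[Sa_s,Sa_t]-(1-h)\,S[a_s,a_t]\longrightarrow0\quad\text{in }C(\overline U;C^{n+4}).
$$
Define $G$ by $G_0=\mathrm{id}$, by $\partial_sG=Sa_s\circ G$ on $\{t=0\}$, and by $\partial_tG=Sa_t\circ G$. This gauge preserves volume. Both $G$ and $G^{-1}$ are bounded in $C^{n+5}$, uniformly in $h$.

The connection $b=G\cdot Sa$ satisfies
$$
b_t=0,\qquad b_s|_{t=0}=0,\qquad \partial_tb_s=-(DG)^{-1}\Omega^{Sa}\circ G.
$$
It therefore tends to zero in $C(\overline U;C^{n+4})$. Finally,
$$
G\cdot a^j-b=(DG)^{-1}(a^j-Sa)\circ G.
$$
For one fixed small $h$ and all large $j$, Lemma 4.4 thus applies to $G\cdot a^j$. Lemma 4.1(i) gives $\Delta_{\rm coh}(\rho^j)\le C\,\mathcal C(\rho^j)$ with $C$ independent of $j$. This is a contradiction. ∎

### 4.5. The circle calculation and the sharp upper bound

Let $n=1$ and let $F$ be a gauge. Write $F'=DF$ and $W(y)=\int_0^1(F')^2dx$. Divergence-free fields on the circle are constants, so (4.2) becomes
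$$
a_i^F=-\frac1W\int_0^1F'\,\partial_iF\,dx,\qquad \kappa^2=W\,(\operatorname{curl}a^F)^2,\qquad \operatorname{curl}a=\partial_sa_t-\partial_ta_s.\tag{4.8}
$$

**Lemma 4.5 (A weighted lower bound).** *For $n=1$ and $0\ne\chi\in H_0^1(U_r)$,*
$$
\Delta_{\rm coh}(U_r)\ge\frac{\big(\int\chi\operatorname{curl}a^F\big)^2}{2\int|\nabla_y\chi|^2/W}.
$$

*Proof.* Take any law in (2.6), and let $\pi_i(y,x)=\mathbb E[\partial_i\tau(y)\mid\tau(y)=x]$. By [18, Lemma 4.4], $\pi_i$ solves the continuity equation of the uniform family. It is therefore independent of $x$. By Jensen's inequality, the cost of the law is at least $\frac12\int W|\pi-a^F|^2dy$.

The weak Stokes formula [18, Lemma 4.6], applied to $\chi\,dx$ and averaged, gives $\int\nabla_y^\perp\chi\cdot\pi=0$. This holds for smooth compactly supported $\chi$, and then on $H^1_0$ by density. Hence
$$
\int\chi\operatorname{curl}a^F=\int\nabla_y^\perp\chi\cdot(\pi-a^F),
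$$
and Cauchy–Schwarz proves the claim. ∎

*Proof of Proposition 3.2.*

*Step 1: a flat family with the right weight.* Let $Y$ be a smooth odd vector field on the circle, supported in $(-\ell,\ell)$ with $\ell<1/4$, such that $Y'(0)=1$ and $|Y'|\le1$.

For large $j$, choose an even, smooth, positive probability density $\varrho_j$ with
$$
\varrho_j=1\ \text{ off }(-\tfrac14,\tfrac14),\qquad \varrho_j\ge1\ \text{ off }(-\tfrac2j,\tfrac2j),\qquad \varrho_j\le j^{-2}\ \text{ on }(-\tfrac1j,\tfrac1j).
$$
Let $H_j$ be the odd increasing map that sends Lebesgue measure to $\varrho_j\,dx$. With $\mathrm{Fl}_Y$ the flow of $Y$, put $F^0_y=\mathrm{Fl}_Y^{\psi(y)}\circ H_j$.

This gauge is odd and equals the identity on $[1/4,3/4]$. Its connection vanishes by (4.8), so $w_i=\partial_i\psi\,Y$. Since $|Y|\le\ell$, we can fix $\ell$ so that $\|\nabla v_i\|\le|\partial_i\psi|+\varepsilon/2$ over $U_{2r}$, for every $j$.

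Put $Z_j=\int dx/\varrho_j\ge2j$. The probabilities $dx/(Z_j\varrho_j)$ converge to the point mass at $0$. The weight $W_0$ of $F^0$ therefore satisfies, uniformly on $U_{2r}$,
$$
\frac{W_0(y)}{Z_j}=\int\big(D\,\mathrm{Fl}_Y^{\psi(y)}\big)^2\frac{dx}{Z_j\varrho_j}\longrightarrow e^{2\psi(y)}.\tag{4.9}
$$

*Step 2: adding curvature.* Choose $f_1,f_2\in C_c^\infty(1/4,3/4)$ with zero means and $\int f_1'f_2=1$. Define $q>0$ on $\overline{U_{2r}}$ by
$$
q(s,t)^2=W_0(s,t)\Big(C_0+\int_0^te^{-\psi(s,u)}du\Big),
$$
with $C_0$ large. For small $\delta$, the map $F=F^0+\delta\,q(y)\,(f_1+sf_2)$ is a gauge. Direct integration gives
$$
\int F'\partial_sF\,dx=\delta^2q^2,\qquad\int F'\partial_tF\,dx=0,\qquad W=W_0+O(\delta^2)\ \text{ in }C^1.
$$
Consequently
$$
\operatorname{curl}a^F=\delta^2\,\partial_t(q^2/W)=\delta^2\big(e^{-\psi}+O(\delta^2)\big).
$$

As $\delta\to0$, the velocities converge in $C^1$ to those of Step 1. By Lemma 4.5 and (4.8), the lower limit of the left side of (3.1) is at least
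$$
\frac{\big(\int\chi e^{-\psi}\big)^2}{2\,\sup_{U_r}(W_0e^{-2\psi})\int|\nabla_y\chi|^2/W_0}.
$$
By (4.9), this tends to the quotient in (3.1) as $j\to\infty$. Choose $j$ large and then $\delta$ small. ∎

*Proof of Theorem 2.4.* Put $E(t)=(e^{Lt}-1)/L$ and $J=\int_0^rE(t)^2dt$, so that $\Gamma=2rJ$.

*Upper bound.* The proof of [18, Theorem 2.8] shows that the ordered coupling is admissible, that its $t$ residual vanishes, and that its $s$ residual at $(s,t)$ is
$$
\int_0^t d\big(\mathrm{Fl}_{v_t}^{\,t-u}\big)\,\Omega\big(\mathrm{Fl}_{v_t}^{\,u}(x)\big)\,du,\qquad x\sim\mu_{(s,0)}.
$$
Here $\|d\,\mathrm{Fl}_{v_t}^{\,t-u}\|\le e^{L|t-u|}$, and $\mathrm{Fl}_{v_t}^{\,u}(x)$ has law $\mu_{(s,u)}$. By Minkowski's inequality, the $L^2$ norm of the residual is at most $E(|t|)\sup\kappa$. Integrating half its square over $U_r$ proves (a).

*Sharpness.* It suffices to treat $n=1$. Taking the product with the uniform measure in further coordinates leaves the velocities and $\kappa$ unchanged. It leaves the gap unchanged as well, by (2.1).

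Fix $r'<r$. Let $\chi(s,t)=\chi_1(s)\chi_0(t)$, where $\chi_1\in C_c^\infty(-r,r)$ equals one on $[-r',r']$ and
$$
\chi_0(t)=\int_{|t|}^re^{Lu}E(u)\,du .
$$
Choose smooth functions $\psi$ with $\sup|\partial_t\psi|<L$ such that $e^{-\psi}$ converges boundedly and pointwise to $\mathbf 1_{\{|s|\le r'\}}e^{-L|t|}$.

Integration by parts gives $\int_0^r\chi_0e^{-Lt}dt=J$, and by definition $\int_0^re^{-2Lt}(\chi_0')^2dt=J$. The quotient in (3.1) therefore tends to
$$
\frac{(4r'J)^2}{2\cdot4r'J}=2r'J .
$$
Proposition 3.2 and the limit $r'\to r$ prove (b).

*Two Lipschitz velocities.* Write $|y|_\infty=\max(|s|,|t|)$. Approximate $L|y|_\infty$ locally uniformly by smooth $\psi$ with $\sup|\partial_i\psi|<L$ for both $i$. Take $\chi=\min\{1,L(r-|y|_\infty)\}$.

Since $Lr\ge2$, we have $\chi=1$ on $\{|y|_\infty\le1/L\}$. In the limit this gives $\int\chi e^{-\psi}\ge4/(eL^2)$. The gradient of $\chi$ has length $L$ on a set of area at most $8r/L$, on which $e^{-2L|y|_\infty}\le e^{2-2Lr}$. The limiting quotient in (3.1) is thus at least
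$$
\frac{16e^{-2}L^{-4}}{16\,Lr\,e^{2-2Lr}}=\frac{e^{2Lr-4}}{L^5r}.
$$
This proves (c). ∎

## 5. Conclusions

On flat tori of dimension at least two, the curvature lower bound measures the cost of coherence uniformly on Hölder balls exactly when the parameter exponent exceeds $1/2$, given uniform positivity and enough spatial regularity. At exponent $1/2$, small oscillations of the density approximate any volume-preserving connection, including branched ones whose cost Stokes' formula cannot detect. The curvature upper bound has best constant $\Gamma(L,r)$, and the ordered coupling achieves this worst-case guarantee.

Some questions remain. The $n+8$ spatial derivatives in Theorem 2.1 were chosen for convenience, and its comparison constant for large balls comes from compactness. Theorem 2.2 gives no control of the local energy of the perturbed family. The examples for Theorem 2.4 have no common lower bound on the density, so the best constant under such a bound is still to be found.
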